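# Limits on fast measure modification of bivariate orthogonal polynomials via matrix products and cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a measure in the plane is multiplied by a polynomial of degree $b$, the connection coefficients through degree $n$ form a Cholesky factor with $\mathcal O(bn^3)$ nonzero entries. Gumerov, Rigg and Slevinsky asked whether displacement structure can lower the $\mathcal O(b^2n^4)$ cost of this factor to the size of the output. We study the question in exact arithmetic, with the known polynomial family as part of the input, for algorithms that do not break down near the Chebyshev weight. Displacement structure gives $\mathcal O(bn^4)$ flops. If every orthonormal basis is allowed, then for fixed $b$ the optimal exponent of $n$ is exactly $\omega+1$, where $\omega$ is the exponent of matrix multiplication. The answer is therefore negative unless $\omega=2$. For the Gram–Schmidt basis and $b\le cn$, with $c$ a small constant, any polynomial improvement on $bn^4$ for constructing and factoring the Gram matrix gives a polynomial improvement on exhaustive search for 5-cliques. Up to $\mathcal O(n^3\log^2n)$ additional flops, the factorization alone is as hard as counting 4-cliques, already for $b=1$, and so is computing the multiplication matrices from modified Chebyshev moments. The original question remains open for a single fixed classical family.

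## 1. Introduction

Consider a positive Borel measure $\lambda$ on $\mathbb R^2$ with finite moments whose support lies on no algebraic curve. Arrange a family of orthonormal polynomials in a row $\mathbf P=(\mathbf P_0\ \ \mathbf P_1\ \cdots)$, where $\mathbf P_k$ holds the $k+1$ polynomials of total degree $k$. Matrices are partitioned conformably. Multiplication by the coordinates is represented by two symmetric block tridiagonal matrices:
$$x\mathbf P=\mathbf PX,\qquad y\mathbf P=\mathbf PY.$$

**Definition 1.1.** Let $w$ be a polynomial of degree at most $b$ that is positive on the support of $\lambda$. Its Gram matrix is:
$$W=\int\mathbf P^\top\mathbf P\,w\,\mathrm d\lambda=w(X,Y).$$

**Proposition 1.2.** Let $W=R^\top R$ be the Cholesky factorization. Then:

1. $W$ and $R$ have block bandwidth at most $b$;
2. $\mathbf Q=\mathbf PR^{-1}$ is orthonormal with respect to $w\,\mathrm d\lambda$; and,
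3. $XW=WX$, $YW=WY$, $\tilde XR=RX$ and $\tilde YR=RY$, where $\tilde X,\tilde Y$ are the multiplication matrices of $\mathbf Q$.

*Proof.* The matrix $W$ is a polynomial of degree at most $b$ in two commuting block tridiagonal matrices, and Cholesky factorization preserves bandwidth. The Gram matrix of $\mathbf Q$ is $R^{-\top}WR^{-1}=I$. The last two identities follow on multiplying $\mathbf P=\mathbf QR$ by $x$ and by $y$. ∎

In one variable, this approach goes back to Gautschi [7]. Gutleb, Olver and Slevinsky [9] compute $R$ through degree $n$ in $\mathcal O(b^2n)$ flops. Gumerov, Rigg and Slevinsky [8] use the third property to reach $\mathcal O(bn)$, the size of the output. In [8, §5] they ask whether two simultaneous matrix equations can do the same in the plane, where the direct cost is $\mathcal O(b^2n^4)$ and the output has size $\mathcal O(bn^3)$. Multivariate Cholesky factorizations and recurrence matrices are studied in [2, 10], but we know of no earlier lower bound beyond the size of the output.

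**Definition 1.3.** The *connection problem* is to compute $R$ through degree $n$, given the coefficients of $w$ and the blocks of $X$ and $Y$ through degree $n+b$. In the *factorization problem*, the blocks of $W$ through degree $n+b$ are given as well.

As in the univariate algorithm of [8], the known family is part of the input. In two variables, each $\mathbf P_k$ is determined only up to an orthogonal matrix, and we treat two conventions. In the first, $\mathbf P$ is any orthonormal basis. In the second, $\mathbf P$ is the *Gram–Schmidt basis*, obtained by orthonormalizing $1,x,y,x^2,xy,y^2,\ldots$ in this order. Then $\mathbf Q$ is a Gram–Schmidt basis too.

In §2 we solve both problems in $\mathcal O(bn^4)$ flops. In §3 we show that for arbitrary bases and fixed $b$ their exponent is $\omega+1$. In §4, which contains the main construction, we reduce clique counting to the Gram–Schmidt case. All hard instances lie arbitrarily close to the product Chebyshev family with $w=1$, so conditioning plays no part.

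## 2. Fast Cholesky decomposition of the bivariate Gram matrix

The upper bound is a block version of [8], in the tradition of Rissanen [12], and we include it as a benchmark. To our recollection, the package `FastTransforms.jl` has a bivariate routine in a similar spirit. The two matrix equations are combined by stacking them, as is done to evaluate multivariate orthogonal polynomials [5, §3.3], [10].

**Lemma 2.1.** Let $X',Y'$ be the multiplication matrices of an orthonormal family, and let $X'Z=ZX$ and $Y'Z=ZY$. Then:
$$\begin{pmatrix}X'_{k,k+1}\\ Y'_{k,k+1}\end{pmatrix}Z_{k+1,l}=\begin{pmatrix}(ZX)_{k,l}-X'_{k,k}Z_{k,l}-X'_{k,k-1}Z_{k-1,l}\\ (ZY)_{k,l}-Y'_{k,k}Z_{k,l}-Y'_{k,k-1}Z_{k-1,l}\end{pmatrix},\tag{2.1}$$
and the stacked matrix on the left has full column rank.

*Proof.* Take the $(k,l)$ block of each equation. The rank is full because the multiples by $x$ and $y$ of the forms of degree $k$ span the forms of degree $k+1$. ∎

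**Algorithm 2.1** (Connection coefficients through degree $n$).

1. Compute the first block row of $W$. Fill the remaining rows by (2.1) with $Z=W$, $X'=X$ and $Y'=Y$.
2. Compute the first block row of $R$ directly.
3. For $k=0,\ldots,n-1$:
   - Obtain $R_{k+1,k+1}$, and $R_{k+1,n}$ if it lies in the band, from:
   $$R_{k+1,k+1}^\top R_{k+1,l}=W_{k+1,l}-\sum_{j\le k}R_{j,k+1}^\top R_{j,l}.$$
   - Compute the following blocks and their analogues for $\tilde Y$:
   $$\tilde X_{k+1,k}=R_{k+1,k+1}X_{k+1,k}R_{k,k}^{-1},\qquad \tilde X_{k,k}=\big((RX)_{k,k}-\tilde X_{k,k-1}R_{k-1,k}\big)R_{k,k}^{-1}.$$
   - For $k+2\le l\le\min\{k+1+b,n-1\}$, obtain $R_{k+1,l}$ from (2.1) with $Z=R$, $X'=\tilde X$ and $Y'=\tilde Y$.

**Theorem 2.2.** Suppose $n\times n$ matrices can be multiplied in $\mathcal O(n^\tau)$ flops, where $2<\tau\le3$. For $1\le b\le n$, Algorithm 2.1 solves the connection problem in $\mathcal O(bn^{\tau+1})$ flops. With ordinary matrix multiplication, the cost is $\mathcal O(bn^4)$.

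*Proof.* Correctness follows from Proposition 1.2 and Lemma 2.1. The first row of $W$ is found by applying the powers of $Y$ to the first coordinate vector, forming $b+1$ linear combinations, and using Horner's rule in $X$. This costs $\mathcal O(b^4)$. Each later row of $W$ or $R$ takes $\mathcal O(b)$ block products, triangular inversions and Cholesky factorizations, with (2.1) solved by the normal equations. Each of these costs $\mathcal O(n^\tau)$ by block recursion [3]. ∎

## 3. Matrix products in the Cholesky factor

Let $\mathrm d\lambda_0=\frac4{\pi^2}\sqrt{1-x^2}\sqrt{1-y^2}\,\mathrm dx\,\mathrm dy$ on $[-1,1]^2$. Its Gram–Schmidt basis consists of the products $U_{k-j}(x)U_j(y)$, ordered by $k$ and then by $j$. We call this basis, together with $w=1$, the *Chebyshev input*. With the convention $U_{-i-1}=-U_{i-1}$, we have:
$$2T_aU_{i-1}=U_{i+a-1}+U_{i-a-1}.\tag{3.1}$$

**Definition 3.1.** A *program* is a fixed sequence of operations $+,-,\times,\div,\sqrt{\ }$ on its inputs and on arbitrary real constants. Its cost is the number of operations. It is *admissible* if, on all valid inputs in some neighbourhood of the Chebyshev input, its divisors are nonzero, its radicands are positive, and its output is correct.

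Direct Cholesky factorization and Algorithm 2.1 are admissible. Our tool is the truncated power series arithmetic of Strassen [14]. **From now on, all series are taken modulo $t^3,\varepsilon_1^2,\ldots,\varepsilon_4^2$**, and $[\,\cdot\,]$ before a series extracts a coefficient.

**Lemma 3.2.** Let a valid input depend analytically on $(t,\varepsilon_1,\ldots,\varepsilon_4)$ and equal the Chebyshev input at the origin. An admissible program of cost $\mathcal T$ yields a program of cost $\mathcal O(\mathcal T)$, using only $+,-,\times$, that maps the Taylor coefficients of the input to those of the output.

*Proof.* Run the program on truncated series, which have a bounded number of coefficients. The constant terms are the values taken at the Chebyshev input, so they are fixed constants. Every reciprocal and square root is then a polynomial of bounded degree in the other coefficients. ∎

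Let $\Phi(Z)$ be the strict upper triangle of a symmetric matrix $Z$ plus half its diagonal. Comparing coefficients in $R^\top R=I+tZ$ gives:
$$R=I+t\,\Phi(Z)-t^2\,\Phi\big(\Phi(Z)^\top\Phi(Z)\big).\tag{3.2}$$

The next result combines Strassen's comparison of multiplicative complexity and rank with Schönhage's asymptotic sum inequality; see [4, Chapters 14–15].

**Theorem 3.3** (Strassen [14], Schönhage [13]). A program using $+,-,\times$ that computes $\nu$ independent products of an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix performs at least $\frac12\nu(n_1n_2n_3)^{\omega/3}$ multiplications of two nonconstant quantities.

**Theorem 3.4.** Let $n\ge64$ and $1\le b\le n/8$. Put $m=\lfloor n/32\rfloor$ and $s=\lceil b/4\rceil$. Suppose an admissible program of cost $\mathcal T$ solves the factorization problem for arbitrary orthonormal bases. Then $\lfloor n/(4b)\rfloor$ independent products of an $sm\times m$ matrix by an $m\times sm$ matrix can be computed in $\mathcal O(\mathcal T+bn^3)$ flops. Moreover, for an absolute constant $c>0$:
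$$\mathcal T\ge c\,b^{2\omega/3-1}n^{\omega+1}.$$

*Proof.* Index $U_{k-j}(x)U_j(y)$ by $(k,j)$. For each even $k\in[n/2,n]$, take matrices $A_k,B_k\in\mathbb R^{m\times m}$. Define block diagonal skew-symmetric matrices $K$ and $K'$ whose only nonzero parts, in these degrees, are:
$$K_k=\begin{pmatrix}0&A_k\\-A_k^\top&0\end{pmatrix}\text{ on }j=4,8,\ldots,8m,\qquad K'_k=\begin{pmatrix}0&-B_k^\top\\B_k&0\end{pmatrix}\text{ on }j=3,7,\ldots,8m-1.$$
Let $\mathbf P$ be the Chebyshev basis multiplied by the orthogonal matrix $O=\exp(\varepsilon_1K+\varepsilon_2K')$. Since $KK'=K'K=0$, we have $O=I+\varepsilon_1K+\varepsilon_2K'$. Take:
$$w=1+tG,\qquad G=2y+\sum_{1\le a\le b,\ a\text{ odd}}2T_a(x).$$

Let $Z$ represent multiplication by $G$ in the Chebyshev basis. It changes the parity of the degree, so $KZK'=K'ZK=0$ and:
$$O^\top ZO=Z+\varepsilon_1(ZK-KZ)+\varepsilon_2(ZK'-K'Z).$$
The same holds with $x$ or $y$ in place of $G$. Every block of $Z$ has at most three nonzero diagonals. Hence the Taylor coefficients of the input are constants or linear forms in the $A_k$ and $B_k$, and they cost $\mathcal O(bn^3)$ flops.

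The diagonal blocks of $Z$ vanish, so $\Phi(O^\top ZO)=O^\top\Phi(Z)O$. With $V=\Phi(Z)^\top\Phi(Z)$, Eq. (3.2) gives:
$$[t^2\varepsilon_1\varepsilon_2](R+R^\top)=KVK'+K'VK.$$
In rows with $j\equiv0\pmod4$, only $KVK'$ contributes.

Consider the entry of $V$ between $(k,j)$ in the support of $K$ and $(l,j')$ in the support of $K'$. It is a sum over indices of lower degree joined to both by $Z$. As $Z$ changes $j$ by at most one, we need $j'=j-1$, and the only such index is $(k-1,j-1)$. Since $k-j\ge n/4>b$, the reflection in (3.1) does not intervene. Thus the entry is $1$ if $j'=j-1$ and $0\le l-k<b$, and it is $0$ otherwise. Consequently, block $(k,l)$ of $KVK'$ contains $A_kB_l$ whenever $0\le l-k<b$.

The even degrees in $[n/2,n]$ contain at least $\lfloor n/(4b)\rfloor$ disjoint runs of $2s-1$ consecutive terms, and each run spans $4(s-1)<b$ degrees. In each run, stack the first $s$ matrices $A_k$ vertically and the last $s$ matrices $B_l$ horizontally. All blocks of the product of these two stacks have been computed.

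Only the $\mathcal O(\mathcal T)$ operations from Lemma 3.2 multiply two nonconstant quantities. Theorem 3.3 therefore gives $\mathcal T\ge c\,(n/b)(b^2n^3)^{\omega/3}$. ∎

The ordinary algorithm for these products takes $\Theta(bn^4)$ flops, which matches Theorem 2.2. Combining the two theorems determines the exponent.

**Corollary 3.5.** For arbitrary orthonormal bases and each fixed $b\ge1$, the infimum of the exponents of $n$ attained by admissible programs is $\omega+1$, for both problems. A cost of $\mathcal O(bn^{3+\eta})$ is attainable for all $1\le b\le n$ and every $\eta>0$ if and only if $\omega=2$.

For comparison, a recent preprint proves $\omega\le9/4$ [11].

**Remark 3.6.** In $d$ variables, with $b$ and $d$ fixed, the exponent is $1+(d-1)\omega$, while the output has size $\mathcal O(n^{2d-1})$. Block products and block Cholesky factorization give the upper bound. For the lower bound, take $m=\lfloor n/(32d)\rfloor$ and let the degrees in the additional variables range over $[0,m)$. Multiplication by $G$ preserves these degrees, so the proof applies with matrices $A_k,B_k$ of order $m^{d-1}$.

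**Remark 3.7.** The results of this section and the next also hold for programs that branch on comparisons, provided divisors and radicands stay bounded away from zero near the Chebyshev input. Indeed, each family of inputs we use depends analytically on finitely many real parameters. Some branch is followed on a set that has positive measure in every neighbourhood of the origin. By continuity this branch does not break down at the origin, and by analyticity it is correct on the family near the origin.

## 4. Cliques in the Cholesky factor

Theorem 3.4 stores its matrices in the choice of basis. The Gram–Schmidt basis has no such freedom: its $\mathcal O(n^3)$ recurrence coefficients are functions of $\mathcal O(n^2)$ moments. We now show that a hard problem can be stored in the measure itself.

For $m\times m$ matrices indexed from zero, define the *triple product* and the *quadruple product* to be the arrays:
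$$\Big(\sum_sA_{is}B_{js}C_{ks}\Big)_{i,j,k}\qquad\text{and}\qquad\Big(\sum_sA_{is}B_{js}C_{ks}D_{ls}\Big)_{i,j,k,l}.$$

**Theorem 4.1.** Let $m=\lfloor n/10^5\rfloor$ and $1\le b\le m$. Consider an admissible program of cost $\mathcal T$ that is only required to work for Gram–Schmidt bases.

1. If it solves the factorization problem, then the triple product can be computed in $\mathcal O(\mathcal T+n^3\log^2n)$ flops.
2. If it solves the connection problem, then the quadruple product can be computed in $\mathcal O(n\mathcal T/b+n^4\log^2n)$ flops.
3. If it computes the multiplication matrices of a measure $\mu$ through degree $n$ from the moments $\int U_i(x)U_j(y)\,\mathrm d\mu$, $i+j\le2n+1$, then the triple product can be computed in $\mathcal O(\mathcal T+n^3\log^2n)$ flops. Here the Chebyshev input is $\mu=\lambda_0$.

**Corollary 4.2.** In parts 1 and 3, the 4-cliques of a graph on $m$ vertices can be counted in $\mathcal O(\mathcal T+m^3\log^2m)$ flops. In part 2, if $\mathcal T=\mathcal O(bn^{4-\eta})$ for some $0<\eta<1$ and some choice of $b=b(n)\le m$, then 5-cliques can be counted in $\mathcal O(m^{5-\eta})$ flops.

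*Proof.* As in the standard algorithms [6], let all factors be the adjacency matrix. The sum of the triple product over ordered triangles is $24$ times the number of 4-cliques. The sum of the quadruple product over ordered 4-cliques is $120$ times the number of 5-cliques. ∎

The reductions use fast Fourier transforms (FFTs), but no fast matrix multiplication. The combinatorial clique conjecture, which is informal by nature, asserts that polynomial improvements on exhaustive search require Strassen-like methods [1]. If one accepts it for arithmetic programs, then $bn^4$ is optimal up to $n^{o(1)}$ for the connection problem among algorithms that avoid such methods.

Fast rectangular multiplication [15] computes the quadruple product in $m^{4+o(1)}$ flops, so part 2 does not constrain unrestricted algorithms. It computes the triple product in $m^{25/8+o(1)}$ flops, whereas an output-size algorithm in part 1 with $b=1$, or in part 3, would give $\mathcal O(m^3\log^2m)$.

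The difficulty in proving parts 1 and 2 is that the reduction must supply $X$ and $Y$, and part 3 says that this is itself hard in general. We construct weights for which a congruence removes the one expensive term from $X$ and $Y$. Multiplication by $w$ then restores it.

### 4.1. A perturbed Chebyshev weight

Put $h=30m$, $H=100h$ and $N=n+b+2$, so that $30H\le N$. For part 3, take $N=n+2$. Let $\Lambda$ be the set of $(u,v)\in\mathbb Z^2$ with $u\equiv v\pmod 2$. For $p=(u,v)\in\Lambda$, define $\bar p=(v,u)$ and:
$$e_p=U_{i-1}(x)U_{j-1}(y),\qquad i=N-\frac{u+v}2,\quad j=\frac{v-u}2.$$
Then $e_{\bar p}=-e_p$. The Chebyshev basis is indexed by the *basis points*, those with $u<v$ and $u+v<2N$.

We call $\min\{u,v\}$ the *level* of $p$ and $\max\{u,v\}$ its *position*. A basis point of level $\kappa$ has degree $N-2-\kappa$, so the input to the connection problem occupies the levels $\kappa\ge0$. Write $r\prec p$ if $r$ has a larger level than $p$, or the same level and a smaller position. On basis points, this is the Gram–Schmidt order.

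For $z=(u,v)\in\Lambda$, put:
$$E_z=4\,T_{2N-(u+v)/2}(x)\,T_{|v-u|/2}(y).$$
Let $f_1,\ldots,f_4$ be real arrays on $\Lambda$, supported within distance $h$ in the maximum norm of the respective points:
$$(7H,10H),\qquad(9H,0),\qquad(3H,0),\qquad(H,4H).$$
We require the first coordinate to be congruent to a constant $u_a$ modulo $6$ on the support of $f_a$. The residue of $u_1-u_2+u_3-u_4$ modulo $6$ is the *offset*. Our measure is:
$$\mathrm d\lambda=(1+F)\,\mathrm d\lambda_0,\qquad F=\sum_{a=1}^4\varepsilon_a\sum_zf_a(z)E_z,$$
which is positive for small $\varepsilon_a$. Having defined $F$, we extend the arrays by $f_a(\bar z)=f_a(z)$, and we distinguish their *original* supports from the reflected ones.

Let $\pi_p$ be $e_p$ minus its projection in $L^2(\lambda)$ onto the preceding basis polynomials, and let:
$$S_G(p,q)=\int\pi_p\pi_q\,G\,\mathrm d\lambda.$$
In the Gram–Schmidt basis of $\lambda$, multiplication by $G$ has entries:
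$$\frac{2S_G(p,q)}{\sqrt{S_2(p,p)\,S_2(q,q)}}.\tag{4.1}$$
We use $G=2T_\gamma(x)$ with $0\le\gamma\le h$, and $G=2y$. These satisfy $Ge_p=e_{p+g_0}+e_{p-g_0}$, with $g_0=(\gamma,\gamma)$ and $g_0=(1,-1)$ respectively.

The next three lemmas are proved in Appendix A. The first expands $S_G$ as a sum over walks.

**Lemma 4.3.** Let $p,q$ be basis points of nonnegative level, and let $I\subseteq\{1,2,3,4\}$ have $\ell\ge1$ elements. Then:
$$\Big[\prod_{a\in I}\varepsilon_a\Big]S_G(p,q)=\sum\big(\mathbf 1\{q_\ell=q\}-\mathbf 1\{q_\ell=\bar q\}\big)\,\Omega\,\prod_{j=1}^\ell f_{a_j}(z_j).\tag{4.2}$$
The sum runs over orderings $(a_1,\ldots,a_\ell)$ of $I$, both signs in $g=\pm g_0$, and $z_1,\ldots,z_\ell\in\Lambda$. Here:
$$p_0=p,\quad p_j=z_j-p_{j-1},\quad q_j=p_j+(-1)^jg,\quad\alpha_j=\mathbf 1\{p_j\prec p\},\quad\beta_j=\mathbf 1\{q_j\prec q\},$$
$$\Omega=(-1)^\ell\Big(\beta_0\cdots\beta_{\ell-1}+\sum_{j=1}^\ell\alpha_1\cdots\alpha_{j-1}(\alpha_j-1)\beta_j\cdots\beta_{\ell-1}\Big).\tag{4.3}$$

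We call $p_0,\ldots,p_\ell$ a *walk*, and $a_j$ the *label* of its $j$th step. The supports were chosen so that the walks of interest follow the tree with edges:
$$10\overset{1}{\longleftrightarrow}7\overset{2}{\longleftrightarrow}2\overset{3}{\longleftrightarrow}1\overset{4}{\longleftrightarrow}4\overset{2}{\longleftrightarrow}5\qquad\text{and}\qquad1\overset{2}{\longleftrightarrow}8.\tag{4.4}$$
A point lies *at vertex $s$ with error $\eta$* if its position is within $\eta$ of $sH$.

**Lemma 4.4.** Suppose the levels of $p$ and $q$ differ by at most $h$, and consider a nonzero term of (4.2). If it uses label 2 or 3, then $p$ has level at most $3h$. Whenever $p$ has level at most $3h$, all $p_j$ have levels in $[-2h,5h]$, and:

1. if label 1 or 4 is used, the walk follows a path in (4.4) with the same labels and with errors at most $8h$;
2. otherwise, if $p$ lies at a vertex with error $\eta\le10h$, the walk follows such a path with errors at most $\eta+2h$.

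Along these paths, labels 1 and 4 switch which coordinate is smaller, and labels 2 and 3 do not.

A path of positive length has distinct ends. Hence $S_2(p,p)=2$ whenever $p$ has level at most $3h$ and lies at a vertex with error at most $10h$. Between two such points, (4.1) is simply $S_G(p,q)$.

**Lemma 4.5.** If the offset is $3$, then the Taylor coefficients of $X$ and $Y$ on all nonnegative levels can be computed from the arrays in $\mathcal O(n^3\log^2n)$ operations $+,-,\times$. Moreover, $[\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4]S_{2x}(p,q)=0$ when the levels of $p$ and $q$ differ by at most one.

### 4.2. The coefficient that survives

Write $\varepsilon=\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4$. Let $p$ and $q$ be basis points at vertices $10$ and $4$, with errors at most $h$ and with levels $\kappa\le h$ and $\kappa-\delta\ge0$. Table 1 lists the quantity $\Psi$ used for each part of Theorem 4.1. Congruences are modulo $6$.

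*Table 1. Parameters for the three parts of Theorem 4.1.*

| Part | Offset | $\gamma$ | $\delta$ | $\Psi$ | $\theta$ |
|---|---|---|---|---|---|
| 1 | $3$ | $2$ | $1$ | $[t^2\varepsilon]R(p,q)$ for $w=1+2tx$ | $(\kappa+1,\kappa-3,\kappa+1)$ |
| 2 | $3$ | $\gamma\equiv1$, $7\le\gamma\le b$ | $\delta\equiv2$, $0<\delta<\gamma$ | $[t\varepsilon]R(p,q)$ for $w=1+2tT_\gamma(x)$ | $(\kappa,\kappa,\kappa-\delta+\gamma)$ |
| 3 | $2$ | $1$ | $1$ | $-2[\varepsilon]X(p,q)$ | $(\kappa,\kappa-2,\kappa)$ |

Let $\Delta_j$ denote the backward difference of step $2$ in the $j$th variable.

**Lemma 4.6.** In each row of Table 1:
$$\Psi=\sum_{z_1-z_2+z_3-z_4=p-q+(\gamma,\gamma)}f_1(z_1)f_2(z_2)f_3(z_3)f_4(z_4)\,\Theta(v_1,v_2,v_3),\tag{4.5}$$
where the $z_a$ range over the original supports and $v_j$ is the second coordinate of $p_j$. The function $\Theta$ does not depend on the arrays. On $\theta+6\mathbb Z^3$, the difference $\Delta_1\Delta_2\Delta_3\Theta$ is the indicator of the point $\theta$.

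*Proof. Parts 2 and 3.* By (3.2) and (4.1), $\Psi=\pm[\varepsilon]S_G(p,q)$ with $G=2T_\gamma(x)$. By Lemma 4.4, the walk follows $10,7,2,1,4$, uses the original supports, and ends with $q_4=q$. The first coordinate of $z_1-z_2+z_3-z_4=p-q+g$ is $\delta\pm\gamma$, so the offset selects $g=(\gamma,\gamma)$.

The levels give $\beta_0=1$ and $\alpha_4=0$. For the other indicators, ties in level are decided by the vertices. Thus $\alpha_j=\mathbf 1\{v_j\ge\kappa\}$ for $j=1,2,3$, and:
$$\beta_1=\mathbf 1\{v_1>\kappa-\delta+\gamma\},\quad\beta_2=\mathbf 1\{v_2\ge\kappa-\delta-\gamma\},\quad\beta_3=\mathbf 1\{v_3\ge\kappa-\delta+\gamma\}.$$
Since $\beta_1\le\alpha_1$, $\alpha_2\le\beta_2$ and $\beta_3\le\alpha_3$, Eq. (4.3) becomes:
$$\Omega=(\beta_1-\alpha_1)\beta_2\beta_3+\alpha_1\alpha_2(\beta_3-\alpha_3).$$

The backward difference of $\mathbf 1\{v\ge c\}$ is the indicator of $\{c,c+1\}$. In part 2, $\Theta=\Omega$. On $\theta+6\mathbb Z^3$, we have $\Delta_2\beta_2=0$ because $\delta+\gamma\equiv3$, and $\Delta_3\alpha_3=0$ because $\gamma-\delta\equiv5$. Only $\alpha_1\alpha_2\beta_3$ remains, and its mixed difference is the indicator of $\theta$. In part 3:
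$$\Theta=-\Omega=\mathbf 1\{v_1=\kappa,\ v_2\ge\kappa-2,\ v_3\ge\kappa\},$$
which has the stated property.

*Part 1.* Let $Z=2X$. By (3.2):
$$[t^2]R(p,q)=-\sum_r\Phi(Z)(r,p)\,Z(r,q).$$
A contributing $r$ has level $\kappa$ and position at most that of $p$. Its position exceeds that of $q$, because $2x\pi_r$ is $e_{r-(1,1)}$ plus preceding basis polynomials.

Expand both factors by (4.2). The first has no constant term, since $r$ and $p$ have the same level. By Lemma 4.4, the two walks together follow $10,7,2,1,4$. By Lemma 4.5, the first walk cannot use all four labels. So $r$ lies at vertex $7$, $2$ or $1$, and the inequality on positions leaves only $7$.

The first walk is therefore $p,p_1$, with a shift $g=\pm(1,1)$ and $\bar r=p_1-g$. In particular, $r$ is determined by $z_1$ and $g$. The second walk goes from $r$ to $\bar q$ and so carries the sign $-1$. After reflection, it is:
$$\bar r,\quad p_2+g,\quad p_3-g,\quad p_4+g,$$
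with a shift $g'=\pm(1,1)$ and $q=p_4+g-g'$. Then $z_1-z_2+z_3-z_4=p-q+g-g'$ has first coordinate $-1$, $1$ or $3$. The offset forces $g=-g'=(1,1)$, and hence $v_1=\kappa+1$.

In the first walk, $\beta_0=\alpha_1=1$, so $\Omega=-1$. It ends at $\bar r$, so it contributes $+f_1(z_1)$. In the second walk:
$$\beta_0=\alpha_3=0,\quad\alpha_1=\mathbf 1\{v_2\ge\kappa-1\},\quad\beta_1=\mathbf 1\{v_2\ge\kappa-3\},\quad\alpha_2=\beta_2=\mathbf 1\{v_3\ge\kappa+1\},$$
so $\Omega=\beta_1\beta_2$. Collecting the signs gives (4.5) with $\gamma=2$ and:
$$\Theta=\mathbf 1\{v_1=\kappa+1,\ v_2\ge\kappa-3,\ v_3\ge\kappa+1\}.\qquad∎$$

### 4.3. From walks to products

*Proof of Theorem 4.1.* In parts 1 and 3, put $L=1$ and $\delta_0=1$. In part 2, suppose first that $b\ge7$, and put $L=\lfloor(b-1)/6\rfloor$, $\gamma=6L+1$ and $\delta_0=2$. For $0\le i,j,k<m$ and $0\le l<L$, let:
$$\kappa=6(m+k),\qquad\delta=\delta_0+6l.$$
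Then $\theta=\theta^0+6(k,k,k-l)$, where $\theta^0$ is the value at $k=l=0$. With $\kappa_4=6m-\delta_0-\gamma$, define the following points of $\Lambda$:
$$p_0^0=(6m,10H),\qquad p_4^0=(\kappa_4,4H+\kappa_4),$$
$$p_1^0=(7H+\theta_1^0,\theta_1^0),\qquad p_2^0=(2H+\theta_2^0,\theta_2^0),\qquad p_3^0=(H+\theta_3^0,\theta_3^0).$$
Let $\zeta_a=p^0_{a-1}+p^0_a$ and $\xi=e^{2\pi\mathrm i/m}$, and set:
$$\begin{aligned}
f_1(\zeta_1+6(\sigma,i))&=\sum_sA_{is}\,\xi^{s\sigma},&f_2(\zeta_2+6(\sigma,2k))&=\sum_sC_{ks}\,\xi^{-s(\sigma+2k)},\\
f_3(\zeta_3+6(\sigma,\tau))&=\sum_sD_{\tau s}\,\xi^{s(\sigma+\tau)},&f_4(\zeta_4+6(\sigma,j))&=\sum_sB_{js}\,\xi^{-s\sigma}.
\end{aligned}$$
Here $-m<\tau<2m$, and the rows of $D$ are read modulo $m$. We take $0\le\sigma<m$ in the first three arrays and $|\sigma|<2m$ in the fourth. All other entries are zero. The arrays cost $\mathcal O(m^3)$ flops, their supports lie within $26m$ of the prescribed centres, and their offset is $\delta_0+\gamma$, as Table 1 requires.

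We read the output at:
$$p=p_0^0+6(k,\,i-k),\qquad q=p_4^0+(\gamma,\gamma)+6(k-l,\,j-k+l).$$
These points satisfy the hypotheses of Lemma 4.6. Their levels are at least $5m\ge b$, so their degrees are at most $n$.

By Lemmas 3.2 and 4.5, all the values $\Psi$ can be computed in $\mathcal O(\mathcal T+n^3\log^2n)$ flops. In part 1, the additional input is just $W=I+2tX$. In part 3, Lemma 4.5 is not needed, because each modified moment is a linear combination of boundedly many array entries. The resulting program uses only $+,-,\times$ and evaluates (4.5) for all real arrays. It therefore does so for complex arrays too, at a constant factor in cost.

Translating $f_a$ and $f_{a+1}$ by $(0,-2)$ preserves the offset and the constraint in (4.5). It replaces $v_a$ by $v_a-2$ and leaves the other two variables unchanged. The supports remain within $26m+4\le h$ of their centres under any combination of these three translations. A signed sum of eight runs thus replaces $\Theta$ by $\Delta_1\Delta_2\Delta_3\Theta$.

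Write $z_a=\zeta_a+6(\sigma_a,\tau_a)$. Every term has $(v_1,v_2,v_3)\in\theta+6\mathbb Z^3$, so only those with $(v_1,v_2,v_3)=\theta$ survive. Together with the constraint in (4.5), this means:
$$(\tau_1,\tau_2,\tau_3,\tau_4)=(i,\,2k,\,2k-l,\,j),\qquad\sigma_4=\sigma_1-\sigma_2+\sigma_3-l.$$
Summing over $\sigma_1,\sigma_2,\sigma_3$ forces the four Fourier indices $s$ to coincide, and the remaining powers of $\xi$ cancel. The result is:
$$m^3\sum_sA_{is}B_{js}C_{ks}D_{2k-l,\,s}.$$

Taking all entries of $D$ equal to one proves parts 1 and 3. For part 2, repeat the computation $\lceil m/L\rceil=\mathcal O(n/b)$ times, shifting the rows of $D$ cyclically by multiples of $L$. This produces every entry of the quadruple product. Finally, if $b\le6$, apply part 1 once for each row of $D$, using that row to scale the columns of $A$. ∎

## 5. Conclusions & future explorations

In two variables, displacement structure saves a factor of $b$, as it does in one. When the known family is part of the input, saving the remaining factor of $n$ would imply $\omega=2$ for arbitrary bases, and nearly cubic counting of 4-cliques for Gram–Schmidt bases.

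Three questions are left open. First, our bounds on computing $R$ do not apply to an algorithm designed for one classical family, such as Legendre polynomials on the square. For fixed $b$, that problem has only boundedly many parameters, so reductions of our kind cannot address it. Second, the factor $b$ in part 2 of Theorem 4.1 comes from constructing the Gram matrix, and we do not know whether it persists in the Gram–Schmidt basis when $W$ is supplied. Third, we have treated exact arithmetic only. The stability of Algorithm 2.1 and the cost of approximate hierarchical factorizations remain to be studied.

## References

[1] A. Abboud, N. Fischer and Y. Shechter, *Faster combinatorial k-clique algorithms*, arXiv:2401.13502.

[2] G. Ariznabarreta and M. Mañas, *Multivariate orthogonal polynomials and integrable systems*, arXiv:1409.0570.

[3] J. R. Bunch and J. E. Hopcroft, *Triangular factorization and inversion by fast matrix multiplication*, Math. Comp., 28 (1974), pp. 231–236.

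[4] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[5] C. F. Dunkl and Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, 2014.

[6] F. Eisenbrand and F. Grandoni, *On the complexity of fixed parameter clique and dominating set*, Theoret. Comput. Sci., 326 (2004), pp. 57–67.

[7] W. Gautschi, *On the construction of Gaussian quadrature rules from modified moments*, Math. Comp., 24 (1970), pp. 245–260.

[8] K. Gumerov, S. Rigg and R. M. Slevinsky, *Fast measure modification of orthogonal polynomials via matrices with displacement structure*, arXiv:2412.17663.

[9] T. S. Gutleb, S. Olver and R. M. Slevinsky, *Polynomial and rational measure modifications of orthogonal polynomials via infinite-dimensional banded matrix factorizations*, arXiv:2302.08448.

[10] Z. Liu and A. Narayan, *A Stieltjes algorithm for generating multivariate orthogonal polynomials*, arXiv:2202.04843.

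[11] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, 2026.

[12] J. Rissanen, *Algorithms for triangular decomposition of block Hankel and Toeplitz matrices with application to factoring positive matrix polynomials*, Math. Comp., 27 (1973), pp. 147–154.

[13] A. Schönhage, *Partial and total matrix multiplication*, SIAM J. Comput., 10 (1981), pp. 434–455.

[14] V. Strassen, *Vermeidung von Divisionen*, J. Reine Angew. Math., 264 (1973), pp. 184–202.

[15] P. Uznański, *Rectangular matrix multiplication from polynomial products*, arXiv:2610.10494.

## Appendix A. Perturbed Chebyshev polynomials

### A.1. The sum over walks

*Proof of Lemma 4.3.* Let $r$ have nonnegative coordinates with sum less than $2N$, and let $z$ lie in one of the supports. Applying (3.1) in each variable gives:
$$E_ze_r=e_{z-r}+e_{\bar z-r}+(\text{two Chebyshev products of degree above }3N/2\text{ in }x).$$
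The last two terms are $\lambda_0$-orthogonal to all polynomials of degree at most $N+h$, so they contribute to none of the projections or integrals below. We may therefore replace $Fe_r$ by $\sum_a\varepsilon_a\sum_zf_a(z)e_{z-r}$, using the extended arrays.

The points $z-r$, even after a shift by $\pm g_0$, have coordinate sum less than $2N$. For any two points with this property:
$$\int e_re_{r'}\,\mathrm d\lambda_0=\mathbf 1\{r=r'\}-\mathbf 1\{r=\bar r'\}.\tag{A.1}$$

Let $\Pi_p$ be the projection in $L^2(\lambda_0)$ onto the basis polynomials preceding $e_p$, so that $\Pi_pe_r=\mathbf 1\{r\prec p\}e_r$. The orthogonality condition $\Pi_p(1+F)\pi_p=0$ gives:
$$\pi_p=\sum_{j\ge0}(-\Pi_pF)^je_p.$$
Insert this series and the one for $\pi_q$ into $S_G(p,q)=\int\pi_p(1+F)G\pi_q\,\mathrm d\lambda_0$.

Each term consists of a chain of points from $p$ and a chain from $q$. By (A.1), their ends agree up to a shift by $\pm g_0$ and possibly a reflection. In the reflected case, we reflect the whole chain from $q$. This changes neither the arrays nor the relation $\prec$, and it accounts for the sign in (4.2). The chains are now $p_0,\ldots,p_j$ and $q_\ell,\ldots,q_j$.

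If $j$ labels come from $\pi_p$ and the rest from $\pi_q$, the term has weight:
$$(-1)^\ell\alpha_1\cdots\alpha_j\,\beta_j\cdots\beta_{\ell-1},\qquad0\le j\le\ell.$$
If instead the $j$th label comes from the factor $1+F$, the weight is:
$$(-1)^{\ell-1}\alpha_1\cdots\alpha_{j-1}\,\beta_j\cdots\beta_{\ell-1},\qquad1\le j\le\ell.$$
These weights sum to (4.3). ∎

### A.2. The tree of positions

*Proof of Lemma 4.4.* Let $\kappa$ be the level of $p$. Each summand of (4.3) contains $\alpha_j$ or $\beta_j$ for every $0<j<\ell$. Hence both coordinates of every $p_j$, including the ends, are at least $\kappa-2h\ge-2h$.

In a step labelled 2 or 3, one coordinate of $p_{j-1}+p_j$ is at most $h$. It follows that $\kappa\le3h$, and that this coordinate is at most $3h$ at both ends of the step.

Now let $\kappa\le3h$. Then $p_0$ and $p_\ell$ have levels at most $5h$. Labels 1 and 4 cannot be consecutive. If they were, the other end of the step labelled 1 would have level at most $5h$, so the shared point would have a coordinate at least $7H-6h$. But the step labelled 4 bounds both of its coordinates by $4H+3h$. Every interior point is thus an end of a step labelled 2 or 3, and all levels lie in $[-2h,5h]$.

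In a step labelled 1 or 4, both coordinates of $p_{j-1}+p_j$ exceed $10h$. The two ends are therefore small in different coordinates. Their positions are within $6h$ of $10H$ and $7H$ for label 1, and of $4H$ and $H$ for label 4.

A step labelled 2 from vertex $s$ preserves the small coordinate and sends the other near $(9-s)H$, adding at most $h$ to the error. A step labelled 3 does the same with $(3-s)H$. Negative multiples of $H$ are excluded by the lower bound $-2h$. Starting from $10,7,4,1$, these rules generate exactly the edges in (4.4). A walk in a tree with distinct labels is a path. ∎

### A.3. The multiplication matrices

*Proof of Lemma 4.5.* By (4.1), it suffices to evaluate (4.2) for $G\in\{2,2x,2y\}$ and for the $\mathcal O(n^3)$ pairs $p=(\kappa,s)$, $q=(\kappa',s')$ with $|\kappa-\kappa'|\le1$. The normalization then costs $\mathcal O(1)$ operations per entry, since $S_2(p,p)$ has constant term $2$. Fix the ordering of the labels and the shift $g=(g_1,g_2)$. Terms with at most one label cost $\mathcal O(1)$ per entry.

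*Two labels.* The indicators $\beta_0$ and $\alpha_2$ depend only on the ends of the walk. We therefore need the sums:
$$\sum_rf(p+r)\,f'(r+q_2-g)\,\chi(r),\qquad\chi\in\{\alpha_1,\ \beta_1,\ \alpha_1\beta_1\},$$
where $r=p_1=(u,v)$ and $f,f'$ are two of the arrays, extended by zero off $\Lambda$. The set $\{r\prec p\}$ is the disjoint union:
$$\{u,v>\kappa\}\ \cup\ \{u=\kappa,\ \kappa\le v<s\}\ \cup\ \{v=\kappa,\ \kappa<u<s\}.$$
The set $\{r-g\prec q\}$ has the same form, so the support of $\chi$ splits into boundedly many rectangles.

If $q_2=q$, the difference $d=q-g-p$ between the two arguments takes only $\mathcal O(n)$ values. For each $d$, tabulate the two-dimensional partial sums of $f(z)f'(z+d)$. This costs $\mathcal O(n^3)$ in all, and each rectangle then costs $\mathcal O(1)$.

If $q_2=\bar q$, fix $\kappa$ and $\kappa'$. The summand is:
$$f(u+\kappa,\ v+s)\;f'(u+s'-g_1,\ v+\kappa'-g_2).$$
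On the quadrant, absorb the condition on $u$ into $f$ and the condition on $v$ into $f'$. The sums for all $s,s'$ then form one two-dimensional correlation, which costs $\mathcal O(n^2\log n)$ by the FFT.

Every other piece lies on a line, say $u=\text{constant}$; the case of constant $v$ is symmetric. The sum over $v$ is the product of a Hankel matrix indexed by $(s,v)$ and an explicit matrix indexed by $(v,s')$. Every condition except $v<s$ can be absorbed into the second matrix or applied to the output. The condition $v<s$ selects a triangular part of the Hankel matrix. Recursive halving and the FFT apply this part to a vector in $\mathcal O(n\log^2n)$ operations. The cost is thus $\mathcal O(n^2\log^2n)$ for each of the $\mathcal O(n)$ pairs of levels.

*At least three labels, including both 1 and 4.* Label 2 or 3 is also present, so Lemma 4.4 applies. The walk follows $10,7,2,1,4$ or its reverse, uses the original supports, and ends with $q_4=q$. The first coordinate of:
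$$z_1-z_2+z_3-z_4=p-q+g$$
is congruent to $3$ modulo $6$ on the left, and has absolute value at most $2$ on the right. There are therefore no such terms. This also proves the last assertion of the lemma.

*Three labels, including exactly one of 1 and 4.* Let that label occur at step $k$. Fix $\kappa$, $\kappa'$ and one of the boundedly many paths in (4.4). By Lemma 4.4, we may assume that $\kappa\le3h$, that $p$ and $q$ lie at the ends of the path with errors at most $9h$, and that $q_3=\bar q$. The path also determines whether each $z_j$ lies in an original or a reflected support.

The vertices of the path are distinct, so they decide every tie in level. Each $\alpha_j$ and $\beta_j$ consequently depends only on the smaller coordinate of $p_j$. This is the first coordinate for $j<k$ and the second for $j\ge k$.

For fixed $z_1,\ldots,z_{k-1}$, changing $s$ moves $p_0,\ldots,p_{k-1}$ only in their second coordinates. For fixed $z_{k+1},\ldots,z_3$, changing $s'$ moves $p_k,\ldots,p_3$ only in their first coordinates. Neither change affects an indicator.

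For each monomial of $\Omega$, we may therefore sum the steps before and after step $k$ into two arrays $\varphi$ and $\psi$ that are independent of $s$ and $s'$. Each is obtained by at most two convolutions and boundedly many truncations. The contribution of the monomial is:
$$\sum_{r,r'}\varphi(r)\,\psi(r')\,f_{a_k}\big(r+r'+(\pm s',\pm s)\big),$$
with signs determined by $k$. Boundedly many FFTs evaluate this for all $s,s'$ in $\mathcal O(n^2\log n)$ operations. Summing over the $\mathcal O(n)$ pairs of levels completes the proof. ∎
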